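# A Short Proof of the Stability Criterion for Partially Implicit Langevin Schemes, with a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Casella, Roberts and Stramer gave necessary and sufficient conditions for the geometric ergodicity of three unadjusted partially implicit Langevin schemes, with Gaussian noise and one-dimensional targets proportional to $\exp(-\gamma|x|^{d+2})$, $d>0$. We give a short proof of this classification and correct it in one case. Each scheme is a Gaussian autoregression in a suitable coordinate, and is geometrically ergodic exactly when one explicit limit is positive. Sufficiency follows from two Gaussian integrals. Necessity, previously treated through several comparisons of hitting times, follows from one Taylor estimate and an elementary bound on the stationary tail. The correction concerns the linearly implicit scheme with implicitness parameter $1/2$, which is geometrically ergodic precisely for $d\le2$, rather than $d\le1$.

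KEY WORDS: Langevin diffusions; geometric ergodicity; stochastic θ-method; nonlinear autoregression

AMS Subject Classifications: 60J05, 60J22, 65C30

## 1 Introduction

The Euler discretisation of a Langevin diffusion can be transient when the target has tails lighter than Gaussian (Roberts and Tweedie, 1996). Casella, Roberts and Stramer (2011), cited below as CRS, showed that stability is restored by giving enough weight to an implicit evaluation of the drift. We simplify the proof of their main result, Theorem 1, which concerns the unadjusted schemes. Statements and numbering from CRS refer to their manuscript of September 8, 2009.

Later work has moved to other settings. Hodgkinson et al. (2021) study the multivariate θ-method under a Lipschitz condition on the gradient, which excludes the targets considered here. Dobson et al. (2026) allow superlinear gradients, but study the implicit midpoint rule. The condition for geometric ergodicity of Gaussian kernels in Durmus et al. (2017, Section 4.1) requires the mean to contract by a fixed factor in the tails, and this fails in the critical case below.

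### 1.1 The problem

Consider the targets

$$\pi(x)\propto e^{-\gamma|x|^{d+2}},\qquad x\in\mathbb R,\quad \gamma>0,\ d>0, \tag{1}$$

and the diffusion $dl_t=\frac12(\log\pi)'(l_t)\,dt+dW_t$. CRS introduce three discretisations, called UPILA1, UPILA2 and UPILA3, with step size $\delta>0$ and implicitness parameter $\theta\in[0,1]$. For Gaussian noise, their theorem asserts that each is geometrically ergodic if and only if

$$\theta>\tfrac12,\qquad\text{or}\qquad \theta=\tfrac12\ \text{ and }\ d\le d^*, \tag{2}$$

where $d^*=\infty$ for UPILA1 and $d^*=1$ for the other two.

The correct value for UPILA2 is $d^*=2$. We therefore disprove the assertion for UPILA2 when $\theta=\frac12$ and $1<d\le2$, and prove it in every other case, for all $\gamma$ and $\delta$.

### 1.2 The motivating example

Take $\pi(x)\propto e^{-x^4}$, so that $d=2$, and let $\theta=\frac12$ and $\delta=1$. Then UPILA2 moves from $x$ to

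$$\frac{(1-x^2)x+\xi}{1+x^2},\qquad \xi\sim\mathcal N(0,1).$$

Recall the Gaussian integral

$$\mathbb E\,e^{s(m+\sigma\xi)^2}=w^{-1/2}e^{sm^2/w},\qquad w=1-2s\sigma^2>0. \tag{3}$$

Writing $P$ for the transition kernel and taking $V(x)=e^{x^2/4}$, we obtain

$$\frac{PV(x)}{V(x)}=\Big(1-\frac1{2(1+x^2)^2}\Big)^{-1/2}\exp\Big(-\frac{x^4-x^2/8}{(1+x^2)^2-1/2}\Big)\longrightarrow e^{-1}$$

as $|x|\to\infty$. By the drift criterion recalled in Section 3.1, this chain is geometrically ergodic, although $d>1$.

The discrepancy comes from the noise. At $\theta=\frac12$, CRS compare UPILA3 with a random walk of constant variance and state that UPILA2 can be handled similarly. The variance of UPILA2, however, vanishes in the tails, so a weaker inward drift suffices for it.

### 1.3 Scope of the paper

The main simplification is in the proof of necessity. CRS use a comparison lemma for hitting times, the transience criteria for threshold autoregressions, a separate transience argument for each scheme, and a Brownian embedding with the Bachelier–Lévy formula. Lemma 2 replaces all of these. It covers $\theta<\frac12$ and $\theta=\frac12$ together, and its proof uses no stopping times or comparison processes. Besides elementary calculations, we use only two standard characterisations of geometric ergodicity.

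Several ingredients are borrowed. The change of variable for UPILA1 and the use of an exponential drift function are in CRS. Drift functions of the form $e^{sx^2}$ are also standard; see for example Dobson et al. (2026). The idea that geometric ergodicity forces a slowly moving chain to have light stationary tails appears in Mengersen and Tweedie (1996) and Jarner and Tweedie (2003). Brešar et al. (2025) develop general lower bounds by weighing the height of an excursion against its duration, which they control through the drift of a bounded function. Lemma 2 is an elementary argument in the same spirit.

Section 2 puts the schemes in a common form. Section 3 proves the classification, with Lemma 2 proved in the Appendix. Section 4 records three extensions that the main proof does not need.

## 2 Partial Implicit Schemes as Autoregressions

Put $\hat\theta=1-\theta$ and

$$u(y)=\tfrac12\gamma(d+2)\,\delta\,|y|^d,$$

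so that $\frac\delta2(\log\pi)'(y)=-u(y)y$. Let $\xi_1,\xi_2,\ldots$ be independent $\mathcal N(0,1)$ variables. The schemes are

$$\begin{aligned}
\text{UPILA1:}\quad &L_{n+1}=L_n-\theta u(L_{n+1})L_{n+1}-\hat\theta u(L_n)L_n+\sqrt\delta\,\xi_{n+1},\\
\text{UPILA2:}\quad &L_{n+1}=L_n-u(L_n)\big(\theta L_{n+1}+\hat\theta L_n\big)+\sqrt\delta\,\xi_{n+1},\\
\text{UPILA3:}\quad &L_*=L_n-u(L_n)\big(\theta L_*+\hat\theta L_n\big),\qquad L_{n+1}=L_*+\sqrt\delta\,\xi_{n+1}.
\end{aligned}$$

Define

$$\beta(y)=\frac{1-\hat\theta u(y)}{1+\theta u(y)},\qquad F(y)=\big(1+\theta u(y)\big)y.$$

The map $F$ is an increasing homeomorphism of $\mathbb R$. Moving the implicit terms to the left turns each scheme into a chain of the form

$$X_{n+1}=b(X_n)X_n+\sigma(X_n)\xi_{n+1},\qquad b,\sigma\text{ continuous},\quad\sigma>0, \tag{4}$$

with the following choices.

| | $X_n$ | $b$ | $\sigma$ |
|---|---|---|---|
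| UPILA1 | $F(L_n)$ | $\beta\circ F^{-1}$ | $\sqrt\delta$ |
| UPILA2 | $L_n$ | $\beta$ | $\sqrt\delta/(1+\theta u)$ |
| UPILA3 | $L_n$ | $\beta$ | $\sqrt\delta$ |

A homeomorphism preserves total variation distances, so it is enough to study $X$.

## 3 Ergodic Properties of the Unadjusted Schemes

### 3.1 Notation and basic definitions

Write $P$ for the kernel of $X$, and $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$. The chain is *geometrically ergodic* if there is a probability measure $p$ such that $\|P^n(x,\cdot)-p\|$ decays geometrically for $p$-almost every $x$. Such a $p$ is necessarily invariant. All limits in $x$ are taken as $|x|\to\infty$.

The transition density of (4) is positive and jointly continuous, hence bounded away from zero on compact rectangles. Thus $X$ is Lebesgue-irreducible and aperiodic, and compact sets are small. Two general facts apply to such chains.

**(F1)** If $V:\mathbb R\to[1,\infty)$ and $PV$ are continuous and $\limsup PV(x)/V(x)<1$, then the chain is geometrically ergodic, from every starting point. Indeed, $PV\le\lambda V+B\mathbf 1_C$ for some $\lambda<1$, $B<\infty$ and compact interval $C$, so Theorem 15.0.1 of Meyn and Tweedie (1993) applies.

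**(F2)** If the chain is geometrically ergodic, then there are $r\in(0,1)$ and a $p$-integrable function $M$ such that $\|P^n(x,\cdot)-p\|\le M(x)r^n$ for all $x$ and $n$. This goes back to Nummelin and Tuominen (1982). In the present form it is the implication (ii)⇒(xi) in Theorem 1 of Gallegos-Herrada et al. (2024).

### 3.2 Convergence properties

For a chain (4), let

$$c(x)=1-|b(x)|$$

be the relative contraction of its mean. We distinguish two kinds of noise and attach an exponent $\alpha$ to each.

**(A)** $\sigma$ is constant. In this case set $\alpha=1$.

**(B)** $\sigma(x)\to0$ and $\sigma^2(x)=o(|c(x)|)$. In this case set $\alpha=2$.

**Lemma 1.** *Under (A) or (B), if $\liminf|x|^\alpha c(x)>0$, then the chain (4) is geometrically ergodic.*

PROOF: Choose $\epsilon>0$ such that $|x|^\alpha c(x)\ge\epsilon$ for large $|x|$. We verify (F1).

Under (A), take $V(x)=\cosh(sx)$ with $s=\epsilon/\sigma^2$. Then $PV(x)=e^{s^2\sigma^2/2}\cosh(s\,b(x)x)$, and $|b(x)x|\le|x|-\epsilon$ for large $|x|$. Hence

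$$\limsup\frac{PV(x)}{V(x)}\le e^{s^2\sigma^2/2-s\epsilon}=e^{-s\epsilon/2}<1.$$

Under (B), take $V(x)=e^{sx^2}$ with $0<2s\sup\sigma^2<1$, and put $w=1-2s\sigma^2(x)$. By (3),

$$\frac{PV(x)}{V(x)}=w^{-1/2}\exp\Big(-\frac{s\,x^2(w-b^2)}{w}\Big).$$

For large $|x|$ we have $|b|<1$, and so $w-b^2\ge c-2s\sigma^2\ge c/2\ge\epsilon/(2x^2)$. Since $w\to1$, the upper limit is again at most $e^{-s\epsilon/2}$. □

**Theorem 1.** *Let $\pi$ be given by (1), let $\delta>0$ and $\theta\in[0,1]$, and let the noise be standard Gaussian. Each of the three schemes is geometrically ergodic if and only if (2) holds, where*

$$d^*=\infty\ \text{ for UPILA1},\qquad d^*=2\ \text{ for UPILA2},\qquad d^*=1\ \text{ for UPILA3}.$$

PROOF: We check (A) or (B) and compute $\ell=\lim|x|^\alpha c(x)\in[-\infty,\infty]$. By Lemma 1 and its converse, Lemma 2 below, the scheme is then geometrically ergodic exactly when $\ell>0$. Condition (A) holds except for UPILA2 with $\theta>0$, where $\sigma\to0$.

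Suppose $\theta\ne\frac12$. Since $|\beta|\to\hat\theta/\theta\in[0,\infty]$, the function $c$ has a nonzero limit, possibly $-\infty$, with the sign of $\theta-\frac12$. So (B) holds for UPILA2 with $\theta>0$. For all three schemes, $\ell=+\infty$ if $\theta>\frac12$ and $\ell=-\infty$ if $\theta<\frac12$.

Suppose $\theta=\frac12$. For large $|y|$,

$$1-|\beta(y)|=\frac4{2+u(y)}.$$

For UPILA2 this equals $2\sigma(y)/\sqrt\delta$, so (B) holds. Put $x=F(y)$ for UPILA1 and $x=y$ otherwise. For the three schemes in order, $|x|^\alpha c(x)$ equals

$$2|y|,\qquad \frac{4y^2}{2+u(y)},\qquad \frac{4|y|}{2+u(y)}. \tag{5}$$

As $u(y)$ is a positive multiple of $|y|^d$, the first limit is always positive, the second is positive exactly when $d\le2$, and the third exactly when $d\le1$. □

The converse used in the proof is the following.

**Lemma 2.** *Under (A) or (B), if $\limsup|x|^\alpha c(x)\le0$, then the chain (4) is not geometrically ergodic.*

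PROOF: See the Appendix.

With G.E. standing for geometrically ergodic, the classification reads as follows.

| | $\theta<1/2$ | $\theta=1/2$ | $\theta>1/2$ |
|---|---|---|---|
| UPILA1 | not G.E. | G.E. | G.E. |
| UPILA2 | not G.E. | G.E. iff $d\le2$ | G.E. |
| UPILA3 | not G.E. | G.E. iff $d\le1$ | G.E. |

## 4 Extensions

### 4.1 More general targets

For a positive differentiable density $\pi$, define the schemes with $u(y)=-\delta(\log\pi)'(y)/(2y)$. Assume that:

- $u$ extends to a continuous function on $\mathbb R$ with $1+\theta u>0$;
- for some $d>0$, the ratio $u(y)/|y|^d$ lies between two positive constants for large $|y|$;
- in the case of UPILA1, $F$ is strictly increasing.

Then Theorem 1 holds with the same proof, since each expression in (5) stays bounded away from zero if $d\le d^*$ and tends to zero otherwise. An example is $\pi(x)\propto e^{-x^4+x^2}$ with $\theta\delta<1$.

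### 4.2 Gaussian targets

If $d=0$ in (1), then $u\equiv\gamma\delta$, so $\beta$ is constant and (A) holds. By Lemmas 1 and 2, each scheme is geometrically ergodic if and only if $|\beta|<1$, that is, $(1-2\theta)\gamma\delta<2$. This contains Theorem 2 of CRS, whose sufficient condition is $(1-2\theta)\gamma\delta<1$.

### 4.3 Transience

For the targets (1) with $\theta<\frac12$, CRS obtain transience in the course of their proof. This too can be read from (4). Choose $\kappa,R>0$ such that $|b(x)|\ge1+2\kappa$ for $|x|\ge R$. The independent events

$$\sqrt\delta\,|\xi_{n+1}|\le\kappa R(1+\kappa)^n,\qquad n\ge0,$$

have positive probabilities, and their complements have summable probabilities. So with positive probability they all occur. In that case, since $\sigma\le\sqrt\delta$, induction gives $|X_n|\ge R(1+\kappa)^n$ whenever $|X_0|\ge R$. The set $\{|x|\ge R\}$ can be reached in one step from anywhere. Hence the chain escapes to infinity with positive probability from every starting point, and is transient.

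## 5 Conclusion

For the targets (1) and Gaussian noise, the stability of all three unadjusted schemes is decided by the inward step $|x|c(x)$ of the mean. With constant noise this step must stay bounded away from zero. With the vanishing noise of UPILA2, a step of order $1/|x|$ is enough. This is why UPILA2 and UPILA3 have different thresholds, although their conditional means are the same. We have not considered the Metropolis-adjusted chains.

## Appendix: proof of Lemma 2

Suppose that $X$ is geometrically ergodic with invariant law $p$, and let $T(t)=p\{x:|x|\ge t\}$. We derive incompatible lower and upper bounds on $T$. By the symmetry of $\xi\sim\mathcal N(0,1)$, the law of $|X_1|$ given $X_0=x$ is that of $|Y_x|$, where

$$Y_x=|b(x)x|+\sigma(x)\xi=|x|-|x|c(x)+\sigma(x)\xi.$$

### The lower bound

There is a constant $C$ such that

$$T(t)\ge e^{-Ct^\alpha},\qquad t=1,2,\ldots \tag{6}$$

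Under (A), the function $|x|c(x)$ is bounded above and $\sigma$ is constant. So $\Pr(Y_x\ge|x|+1)\ge q$ for some $q>0$ and all $x$. Invariance of $p$ gives $T(t+1)\ge qT(t)$, and hence $T(t)\ge q^t$.

Under (B), choose $\sigma_0>0$ with $p\{\sigma\ge\sigma_0\}\ge\frac12$. Since $Y_x\ge\sigma(x)\xi$, invariance gives $T(t)\ge\frac12\Pr(\sigma_0\xi\ge t)$, which implies (6).

### The upper bound

Fix a nondecreasing $C^2$ function $h$ that equals $0$ on $(-\infty,\frac12]$ and $1$ on $[1,\infty)$. Put $h_t(x)=h(|x|/t)$ and $c^+=\max(c,0)$. Using first that $h$ is nondecreasing and Lipschitz, and then Taylor's formula with $\mathbb E\xi=0$ and $\mathbb E\xi^2=1$, we get

$$\begin{aligned}
Ph_t(x)&\ge\mathbb E\,h\Big(\frac{|x|+\sigma(x)\xi}t\Big)-\|h'\|_\infty\frac{|x|c^+(x)}t\\
&\ge h_t(x)-\|h''\|_\infty\frac{\sigma^2(x)}{2t^2}-\|h'\|_\infty\frac{|x|c^+(x)}t .
\end{aligned}$$

As $t\to\infty$, both error terms are $o(t^{-\alpha})$ uniformly over $|x|\ge t/2$. For the first, this holds because $\sigma$ is constant when $\alpha=1$ and tends to zero when $\alpha=2$. For the second, it holds because $|x|c^+(x)\le(t/2)^{1-\alpha}|x|^\alpha c^+(x)$ and $|x|^\alpha c^+(x)\to0$. For $|x|<t/2$ we simply have $Ph_t(x)\ge0=h_t(x)$.

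Hence $Ph_t\ge h_t-\eta_t$ on all of $\mathbb R$, for constants $0<\eta_t=o(t^{-\alpha})$. Iterating gives

$$P^nh_t\ge h_t-n\eta_t .$$

Take $n=n_t=\lfloor1/(2\eta_t)\rfloor$, so that $P^nh_t(x)\ge\frac12$ whenever $|x|\ge t$. On the other hand, $\int h_t\,dp\le T(t/2)\le\frac14$ for large $t$. Since $0\le h_t\le1$, it follows that

$$\|P^{n_t}(x,\cdot)-p\|\ge\tfrac14\qquad\text{for all }|x|\ge t.$$

Integrating against $p$ and applying (F2), we find that for large $t$

$$T(t)\le4\,r^{n_t}\int M\,dp .$$

Because $n_t/t^\alpha\to\infty$, this contradicts (6). □
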